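\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem*{thrmB}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{ssmptn}[thrm]{Assumption}
\theoremstyle{definition}
\newtheorem{cndtn}{Condition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\xM}{{\rm M}}
\newcommand{\xE}{{\rm E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\Var}{\operatorname{Var}}

\title{Exponential mixing of an undamped elasto-plastic bar\\ driven by a single white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a homogeneous one-dimensional elastic--perfectly plastic bar, clamped at one end and free at the other, without any viscous damping. The force is a scalar white noise multiplied by a fixed spatial profile. For every nonzero profile of class $C^2$, including the constant one that models ground acceleration, we prove that there is a unique stationary measure and that it is exponentially mixing in the Wasserstein distance of the energy space. Moreover, solutions driven by the same noise synchronize exponentially fast in mean square, and averages of the displacement obey a central limit theorem. The proof combines a global controllability result with two mechanisms by which yielding erases the initial state.
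\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article carries the ergodic theory of stochastic elasto-plasticity from oscillators to a continuous body. We ask whether a structure shaken by one scalar random signal forgets its initial state, and how fast, when plastic flow is its only means of losing energy. Without forcing, it does not forget: every vibration of small amplitude is periodic in time. We show that one white noise, however weak or localized, produces an exponential loss of memory at all wavelengths simultaneously.

\subsection{Review on randomly forced elasto-plasticity}

The basic model of the field is an oscillator with an elasto-plastic restoring force and a white noise ground acceleration. Bensoussan and Turi \cite{BT} proved that it has a unique stationary measure. Bensoussan, Mertz and Yam \cite{BMY} showed that the variance of its plastic deformation grows linearly in time. Exponential mixing was obtained by Mertz, Nersesyan and Rissel \cite{MNR}, whose work is our starting point. Extending a method of Shirikyan \cite{Sh}, they steer the system to an interior point near which it is smooth and solidly controllable. Their criterion has since been applied to singular particle systems \cite{MNR2}. For oscillators with hardening, the existence of a stationary measure is treated in \cite{GIW}.

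These results are finite-dimensional, and those on oscillators assume a viscous friction. For elasto-plastic continua, there is a well-developed deterministic theory of well-posedness \cite{DL,AL,DLS,BM}. We are not aware of any earlier ergodicity result for them, with or without damping.

\subsection{Review on mixing for hyperbolic equations}

Exponential mixing for semilinear wave equations was proved by Martirosyan \cite{Mar} for non-degenerate white noise, and by Liu, Wei, Xiang, Zhang and Zhao \cite{LWXZZ} for localized damping and noise. With an additional nonlinear damping, uniqueness of the stationary measure is shown in \cite{BDT} and polynomial mixing in \cite{Ng}. In all these works, a damping term makes high frequencies decay. The bar has no such term.

Closer in this respect are inviscid scalar equations. The stationary solution of the forced Burgers equation was constructed in \cite{EKMS}, and exponential rates were derived in \cite{Bor,IKZ} from the hyperbolicity of minimizers. For more general scalar conservation laws, Debussche and Vovelle \cite{DV} deduce uniqueness of the stationary measure from non-expansion and recurrence. The bar is non-expansive as well. It is, however, a system, and it is exactly linear and conservative at small amplitudes, so that strict contraction must come from a different source.

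\subsection{Overview of the results}

Let $y(t,x)$ be the velocity and $z(t,x)$ the stress at $x\in(0,1)$. Let $g$ equal $0$ on $[-1,1]$ and $+\infty$ elsewhere, and let $\partial g$ be its subdifferential. The one-dimensional Prandtl--Reuss system reads
\begin{equation}\label{eq:bar}
\begin{gathered}
\partial_t y=\partial_x z+h(x)\dot\beta(t),\qquad \partial_x y\in\partial_t z+\partial g(z),\\
y(t,0)\in\partial g(z(t,0)),\qquad z(t,1)=0,
\end{gathered}
\end{equation}
where $\beta$ is a standard real Brownian motion. The condition at $x=0$ is the usual form of clamping in perfect plasticity: the bar can slip only when the stress is at the yield limit. For constant $h$, this is the shear beam under a white noise ground acceleration, that is, the continuous counterpart of the oscillator in \cite{MNR}. The phase space is
\[
\xM:=\{u=(y,z)\in L^2(0,1)^2 \mid |z|\le1 \text{ a.e.}\},
\]
with the $L^2$ norm $\|\cdot\|$ and the associated Wasserstein distance $\mathcal W_1$.

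\begin{thrmB}
Let $h\in C^2([0,1])$ be not identically zero. Then \eqref{eq:bar} has a unique stationary measure $\mu$ on $\xM$, and there are $\kappa,\gamma,C>0$ such that
\begin{gather*}
\mathcal W_1(\operatorname{Law}u(t),\mu)\le C\e^{\kappa\|u_0\|-\gamma t},\\
\E\|u(t)-u'(t)\|^2\le C\e^{-\gamma t}\big(\e^{\kappa\|u_0\|}+\e^{\kappa\|u_0'\|}\big)\|u_0-u_0'\|^2
\end{gather*}
for all $t\geq0$ and all solutions $u,u'$ issued from $u_0,u_0'\in\xM$ and driven by the same noise.
\end{thrmB}

The hypothesis $h\not\equiv0$ is necessary, and no other non-degeneracy is required. For instance, $h$ may be supported in a small interval or be a single vibration mode. Theorem~\ref{thm:bar} covers somewhat rougher profiles. Theorem~\ref{thm:clt} gives a central limit theorem for the displacement, a continuous counterpart of the diffusive behavior found in \cite{BMY}. Our arguments are specific to one space dimension, and we make no claim about the total variation distance used in \cite{MNR}.

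As in \cite{MNR}, the proof consists of an abstract criterion and its verification. The criterion has four hypotheses:
\begin{itemize}
\item non-expansion;
\item Lyapunov structure;
\item simultaneous controllability of all bounded states to a set of states of small amplitude;
\item strict contraction in mean square on that set.
\end{itemize}
The last two carry the difficulty. For controllability, we excite one mode by near-resonance until the stress almost touches the yield limit. Any other vibration superposed on this wave is worn down by plastic flow, first in $L^1$ and then in $L^\infty$.

For contraction, there are two mechanisms. If $h$ is not constant, yielding in tension and then in compression makes a solution of small amplitude locally Lipschitz, with a uniform bound. A third loading then creates a space-like plastic front, which dissipates the difference of two stresses at a time whose law has an absolutely continuous part. If $h$ is constant, the noise enters through the clamp and the waves are as rough as Brownian paths. We solve the plastic collision of two pulses explicitly, and find that it remembers only the distribution of the values in part of one pulse, and not their order. Brownian roughness converts this loss of information into a uniform contraction.

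\subsection*{Organization}
Section~\ref{sec:abstract} contains the abstract criterion. The results for the bar are stated in Section~\ref{sec:bar} and derived from the propositions of Sections~\ref{sec:control} and~\ref{sec:contraction}. Well-posedness and a rearrangement inequality are proved in Appendices~\ref{app:wp} and~\ref{app:rearr}.

\subsection*{Notations}
The space $\xE$ consists of the continuous functions $\eta\colon[0,\infty)\to\R$ with $\eta(0)=0$, with locally uniform convergence. We write $|A|$ for the Lebesgue measure, $\I$ for indicators, $a_\pm:=\max\{\pm a,0\}$, and $\langle f,\lambda\rangle:=\int f\dd\lambda$. The $L^2$ scalar product is $(\cdot,\cdot)_{L^2}$, and $\Var h$ is the total variation of $h$. The letters $C,c$ denote positive constants that may vary from line to line. A prime marks a second solution, and $\delta$ marks a difference; thus $\delta u=u-u'$.

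\section{Exponential mixing of non-expansive systems}\label{sec:abstract}

\subsection{Abstract framework}
Let $\xM\ni0$ be a closed subset of a separable Hilbert space. Let $S_t\colon\xM\times\xE\to\xM$, $t\ge0$, be continuous maps that depend on $\eta$ only through $\eta|_{[0,t]}$, with $S_0(u;\eta)=u$ and
\[
S_{t+\tau}(u;\eta)=S_t\big(S_\tau(u;\eta);\eta(\tau+\cdot)-\eta(\tau)\big).
\]
Then $u(t):=S_t(u_0;\beta)$ is a Feller process. Its transition function is denoted by $P_t$, and its semigroups by $\mathfrak P_t$ and $\mathfrak P_t^*$. We also set $u'(t):=S_t(u_0';\beta)$.

\begin{cndtn}[Non-expansion]\label{c1}
For all $t$ and $\eta$, the map $S_t(\cdot\,;\eta)$ is $1$-Lipschitz.
\end{cndtn}

\begin{cndtn}[Lyapunov structure]\label{c2}
There are $\kappa,\alpha,A>0$ such that $V(u):=\e^{\kappa\|u\|}$ satisfies $\E V(u(t))\le A\e^{-\alpha t}V(u_0)+A$ for all $t\geq 0$ and $u_0\in\xM$.
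\end{cndtn}

\begin{cndtn}[Simultaneous controllability]\label{c3}
There is a closed set $\mathcal O\subset\xM$ with the following property. For each $R>0$, there are $T>0$ and a nonempty open set $\mathcal U\subset\xE$ such that $S_T(u_0;\eta)\in\mathcal O$ whenever $\|u_0\|\le R$ and $\eta\in\mathcal U$.
\end{cndtn}

\begin{cndtn}[Contraction in the mean]\label{c4}
There are $T>0$ and $c\in(0,1)$ such that $\E\|\delta u(T)\|^2\le(1-c)\|\delta u_0\|^2$ for all $u_0,u_0'\in\mathcal O$.
\end{cndtn}

\subsection{The criterion and its proof}

No compactness is assumed. The weighted distance in the proof is the one familiar from Harris-type theorems; see \cite{HMS}.

\begin{thrm}\label{thm:abstract}
Under Conditions~\ref{c1}--\ref{c4}, there is a unique stationary measure $\mu$. It satisfies $\langle V,\mu\rangle<\infty$, and there are $\gamma,C>0$ such that
\begin{gather}
\E\|\delta u(t)\|^2\le C\e^{-\gamma t}\big(V(u_0)+V(u_0')\big)\|\delta u_0\|^2,\label{eq:sync}\\
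\mathcal W_1(\mathfrak P_t^*\lambda,\mu)\le C\e^{-\gamma t}\langle V,\lambda\rangle\label{eq:mix}
\end{gather}
for all $t\ge0$, all $u_0,u_0'\in\xM$, and all probability measures $\lambda$ on $\xM$.
\end{thrm}

\begin{proof}
\textbf{Step 1. Synchronization.} Put $V_t:=V(u(t))+V(u'(t))$. For all large $T$, one has $\E V_T\le V_0/2+2A$. The set of pairs with $V_0\le8A$ is bounded, and the Wiener measure has full support. Conditions~\ref{c1}, \ref{c3}, \ref{c4} and the Markov property therefore give $c\in(0,1)$ such that
\[
\E\|\delta u(T)\|^2\le(1-c)\|\delta u_0\|^2\quad\text{if }V_0\le 8A,
\]
again for all large $T$. Fix such a $T$, and let $b:=c/(4A)$ and $D_t:=\|\delta u(t)\|^2(1+bV_t)$. By Condition~\ref{c1},
\[
\E D_T\le\E\|\delta u(T)\|^2+b\|\delta u_0\|^2\,\E V_T\le\|\delta u_0\|^2\times
\begin{cases}1-c/2+bV_0/2&\text{if }V_0\le8A,\\ 1+3bV_0/4&\text{if }V_0>8A.\end{cases}
\]
Hence $\E D_T\le\varrho D_0$ with a fixed $\varrho<1$. Iteration and Condition~\ref{c1} give \eqref{eq:sync}.

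\textbf{Step 2. Mixing.} Since $\|u\|^2\le CV(u)$, estimate \eqref{eq:sync} implies, after halving $\gamma$, that
\begin{equation}\label{eq:two}
\mathcal W_1(P_t(u_0,\cdot),P_t(u_0',\cdot))\le C\e^{-\gamma t}(V(u_0)+V(u_0')).
\end{equation}
Take $u_0=0$ and integrate in $u_0'$ against $P_\tau(0,\cdot)$. By Condition~\ref{c2}, the family $P_t(0,\cdot)$ is Cauchy for $\mathcal W_1$ as $t\to\infty$. Its limit $\mu$ is stationary by the Feller property, and $\langle V,\mu\rangle\le A$ by Fatou's lemma. Integrating \eqref{eq:two} against $\lambda\otimes\mu$ gives \eqref{eq:mix}. In particular, $\mathfrak P_tf\to\langle f,\mu\rangle$ pointwise for bounded Lipschitz $f$, which proves uniqueness.
\end{proof}

\section{The elasto-plastic bar under white noise}\label{sec:bar}

\subsection{The model}

Extend $y$ and $h$ to be odd about $0$ and even about $1$, and extend $z$ to be even about $0$ and odd about $1$. This gives functions on $\T:=\R/4\mathbb Z$, which we call \emph{symmetric}. We identify $\xM$ with the set of symmetric states. Note that the extension of $h$ jumps at $0$ if $h(0)\ne0$. For $u=(y,z)$ on $\T$, we use the norms
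\[
\|u\|^2:=\int_\T(y^2+z^2),\qquad \|u\|_1:=\int_\T(|y+z|+|y-z|),\qquad \|u\|_\infty:=\max_\pm\|y\pm z\|_{L^\infty}.
\]

Replace $\beta$ by a path $\eta\in\xE$, and put $w:=y-h\eta$ and $F:=\eta\,\partial_xh$. The equations become
\begin{equation}\label{eq:P}
\partial_tw=\partial_xz,\qquad \partial_tz+q=\partial_xw+F,\qquad q\in\partial g(z),\qquad x\in\T.
\end{equation}
Here $q$ is the plastic strain rate. In terms of $r:=w+z$ and $s:=w-z$,
\begin{equation}\label{eq:rs}
(\partial_t-\partial_x)r=F-q,\qquad(\partial_t+\partial_x)s=q-F.
\end{equation}
We call $x+t=\text{const}$ a \emph{left-moving line}, and $x-t=\text{const}$ a \emph{right-moving line}. For symmetric states,
\begin{equation}\label{eq:sym}
s(x)=-r(-x)=r(2-x),\qquad r(x+2)=-r(x).
\end{equation}

A solution $(w,z)$ of \eqref{eq:P} is \emph{regular} if it is locally Lipschitz in $(t,x)$. For two solutions, we always write $a:=\delta r$ and $b:=\delta s$. If both are regular and $\Phi$ is convex, with left derivative $\dot\Phi$, then
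\begin{equation}\label{eq:K}
(\partial_t-\partial_x)\Phi(a)+(\partial_t+\partial_x)\Phi(b)=\big(\dot\Phi(a)-\dot\Phi(b)\big)(\delta F-\delta q)\quad\text{a.e.}
\end{equation}
As $a-b=2\delta z$ and $\delta q\,\delta z\ge0$, the contribution of $\delta q$ is nonpositive. For quadratic $\Phi$, this is the Kato inequality of \cite{DLS,BM}. The use of general $\Phi$ is customary for quasi-monotone relaxation systems; see \cite{Nat}. When $\delta F=0$, one has in particular
\begin{equation}\label{eq:energy}
\frac{\rm d}{{\rm d}t}\|(\delta w,\delta z)\|^2=-2\int_\T\delta q\,\delta z .
\end{equation}

The next statement, which does not require symmetry, is proved in Appendix~\ref{app:wp}. There we also relate our solutions to the classical variational formulation of \eqref{eq:bar}.

\begin{prpstn}\label{prop:wp}
{\rm(a)} Let $F$ be continuous, with $\partial_xF$ locally bounded. For Lipschitz data with $|z_0|\le1$, problem \eqref{eq:P} has a unique regular solution. Over any time interval, $\|(\delta w,\delta z)\|_\infty$ increases by at most $\int\|\delta F\|_{L^\infty}\dd t$, and each of the quantities
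\[
\operatorname*{ess\,sup}_x\max\{\partial_xr,\partial_xs\},\qquad \operatorname*{ess\,sup}_x\max\{-\partial_xr,-\partial_xs\}
\]
increases by at most $\int\|\partial_xF\|_{L^\infty}\dd t$.

{\rm(b)} The map $S_t(u_0;\eta):=(w+h\eta,z)(t)$, thus defined for Lipschitz $u_0$ and $h\in C^2(\T)$, extends to $h\in BV(\T)$ and $u_0\in L^2(\T)^2$ with $|z_0|\le1$. The extension is uniquely determined by the following continuity property: solutions converge in $C([0,T];L^2)$ whenever $\eta$ converges in $\xE$, and $u_0,h$ converge in $L^2$ with $\Var h$ bounded. It is a cocycle, preserves symmetry, is non-expansive in $u_0$ for each of the three norms, and obeys
\begin{equation}\label{eq:eta}
\|S_t(u_0;\eta)-S_t(u_0;\eta')\|\le\|h\|_{L^2}|\delta\eta(t)|+\Big(4\Var h\int_0^t|\delta\eta|\Big)^{1/2}.
\end{equation}
In a backward light cone, the solution depends only on $\eta$ and on the restrictions of $u_0$ and $h$ to the base.

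{\rm(c)} Call \emph{elastic} a solution of the linear system obtained by setting $q=0$ and dropping the constraint. An elastic solution equals $S_t(u_0;\eta)$ as long as $|z|\le1$. Changing $\eta$ changes an elastic solution by at most $C(h,T)\sup_{[0,T]}|\delta\eta|$ in the norm $\|\cdot\|_\infty$ on $[0,T]$.
\end{prpstn}

We denote by $\e^{t\mathcal L}$ the unforced elastic flow. It translates $r$ to the left and $s$ to the right, and has period $4$.

\subsection{Mixing and synchronization}

\begin{ssmptn}\label{ass}
The profile $h\in BV(0,1)$ satisfies one of the following:
\begin{itemize}
\item[\rm(H1)] on some open subinterval, $h$ is of class $C^2$ and not constant;
\item[\rm(H2)] $h$ is a nonzero constant.
\end{itemize}
\end{ssmptn}

Every nonzero $h\in C^2([0,1])$ satisfies this assumption.

\begin{thrm}\label{thm:bar}
Under Assumption~\ref{ass}, the Markov process defined by \eqref{eq:bar} has a unique stationary measure $\mu$ on $\xM$. Estimates \eqref{eq:sync} and \eqref{eq:mix} hold with $V(u)=\e^{\kappa\|u\|}$ for some $\kappa>0$, and $\langle V,\mu\rangle<\infty$.
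\end{thrm}

\begin{proof}
We apply Theorem~\ref{thm:abstract} with $\mathcal O:=\{u\in\xM\mid\|u\|_\infty\le1/500\}$. Condition~\ref{c1} is part of Proposition~\ref{prop:wp}, and Condition~\ref{c3} follows from Proposition~\ref{prop:control} below.

\textbf{Step 1. Lyapunov structure.} Consider a regular symmetric solution with $\eta=0$. By \eqref{eq:energy},
\[
\|u_0\|^2-\|u(1)\|^2=2D,\qquad D:=\int_0^1\!\int_\T|q|.
\]
The displacement $d(t):=\int_0^ty$ vanishes at $x=0$, and $\partial_xd=z(t)-z_0+\int_0^tq$. Hence $\|d\|_{L^\infty}\le\|\partial_xd\|_{L^1}\le8+D$ for $t\le1$. Integrating by parts,
\[
\|u(1)\|^2-4\le\int_0^1\|y\|_{L^2}^2=(y(1),d(1))_{L^2}+\int_0^1(z,\partial_xd)_{L^2}\le(2\|u(1)\|+1)(8+D).
\]
If $\|u(1)\|$ exceeds an absolute constant $R_0$, it follows that $D\ge\|u(1)\|/4$, and so $\|u_0\|\ge\|u(1)\|+1/5$. By density, iteration and \eqref{eq:eta}, all $u_0\in\xM$ and $n\in\mathbb N$ satisfy
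\begin{gather*}
\|S_n(u_0;\beta)\|\le\max\{\|u_0\|-n/5,R_0\}+\xi_n,\\
\xi_n:=\|h\|_{L^2}\sup_{[0,n]}|\beta|+\Big(4n\Var h\,\sup_{[0,n]}|\beta|\Big)^{1/2}.
\end{gather*}
Also, $\|S_t(u_0;\beta)\|\le\|u_0\|+\xi_n$ for $t\le n$. The variable $\xi_n$ has all exponential moments, and $\E\xi_n=O(n^{3/4})$. Choose $n$ with $\E\xi_n<n/5$, and then $\kappa>0$ with $\varrho:=\E\e^{\kappa(\xi_n-n/5)}<1$. Then $\E V(u(n))\le\varrho V(u_0)+C$, and Condition~\ref{c2} follows by iteration.

\textbf{Step 2. Contraction in the mean.} Let $J$ and $\mathcal N$ be as in Proposition~\ref{prop:loss} below. Take $u_0,u_0'\in\mathcal O$ and $b_0:=\delta y_0-\delta z_0$. By \eqref{eq:sym}, $b_0$ has mean zero and $\|b_0\|_{L^2}=\|\delta u_0\|$. Parseval's identity gives
\[
\int_0^4\mathcal N(\e^{t\mathcal L}\delta u_0)\dd t=\frac1{2|J|}\int_J\int_J\|b_0(\cdot+x_1)-b_0(\cdot+x_2)\|_{L^2(\T)}^2\dd x_1\dd x_2\ge c\|\delta u_0\|^2 .
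\]
Indeed, $\int_J\int_J|\e^{i\omega x_1}-\e^{i\omega x_2}|^2$ is positive for $\omega\ne0$ and tends to $2|J|^2$ as $|\omega|\to\infty$. Choose a deterministic $t\in[0,4]$ with $\mathcal N(\e^{t\mathcal L}\delta u_0)\ge c\|\delta u_0\|^2/4$.

For a small $\rho=\rho(h)$, on the event $\{\sup_{[0,t]}|\beta|<\rho\}$ both solutions are elastic up to time $t$ and bounded by $1/240$ in $\|\cdot\|_\infty$. On this event, $\delta u(t)=\e^{t\mathcal L}\delta u_0$. Its probability is bounded below independently of $t\le4$. Proposition~\ref{prop:loss}, the Markov property at time $t$, and non-expansion give Condition~\ref{c4} with $T=6$.
\end{proof}

\subsection{Diffusion of the displacement}

For $\psi\in L^2(0,1)$, let $\Pi_t:=\int_0^t\int_0^1y\psi\dd x\dd\tau$. Since the elastic strain is bounded, the growth of this averaged displacement is due to permanent deformation.

\begin{thrm}\label{thm:clt}
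Under Assumption~\ref{ass}, there is $\varsigma=\varsigma(h,\psi)\ge0$ such that, for every $u_0\in\xM$, the variable $\Pi_t/\sqrt t$ converges in law as $t\to\infty$ to a centered Gaussian of variance $\varsigma^2$. If $\int_0^1h\psi\ne0$, then $\varsigma>0$.
\end{thrm}

\begin{proof}
\textbf{Step 1. Convergence.} We use Gordin's martingale approximation \cite{Gor}. Let $f(u):=\int_0^1y\psi$. The symmetry $(u,\beta)\mapsto(-u,-\beta)$ and the uniqueness of $\mu$ give $\langle f,\mu\rangle=0$. By Jensen's inequality, Condition~\ref{c2} also holds for $V^{1/2}$, and therefore so does \eqref{eq:mix}. Thus $\chi:=\int_0^\infty\mathfrak P_tf\dd t$ is continuous and $|\chi|\le CV^{1/2}\in L^2(\mu)$. For the stationary process,
\[
M_t:=\Pi_t+\chi(u(t))-\chi(u(0))
\]
is a square integrable martingale with stationary ergodic increments. For such martingales, $M_n/\sqrt n$ converges in law to a centered Gaussian of variance $\varsigma^2:=\E M_1^2$; see \cite{Bil}. The difference $\Pi_t-M_{\lfloor t\rfloor}$ is bounded in $L^2$. Any other solution has the same limit, because its distance to the stationary one is integrable in time by \eqref{eq:sync}.

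\textbf{Step 2. Non-degeneracy.} Suppose that $\varsigma=0$. Then $M_t=0$ almost surely. Moreover, $M_t$ is continuous in $(u_0,\eta)$, and $0\in\operatorname{supp}\mu$ by Proposition~\ref{prop:control}. Therefore,
\begin{equation}\label{eq:cob}
\int_0^tf(S_\tau(0;\eta))\dd\tau=\chi(0)-\chi(S_t(0;\eta))\quad\text{for all }\eta\in\xE,\ t\le1 .
\end{equation}
Given $\Lambda>0$, choose $\sigma\in C^\infty(\T)$ with $|\sigma|\le1$ and $\Var h+(h,\partial_x\sigma)_{L^2}\le1/\Lambda$. Let $t_0:=1/(1+\|\partial_x\sigma\|_{L^2})$, and take $\eta\ge0$ with $\eta(t_0)=0$ and $\int_0^{t_0}\eta=\Lambda$. Since $q(z-\sigma)\ge0$, regular solutions satisfy
\[
\frac12\frac{\rm d}{{\rm d}t}\|(w,z-\sigma)\|^2\le(w,\partial_x\sigma)_{L^2}+\eta\big(\Var h+(h,\partial_x\sigma)_{L^2}\big).
\]
The integrated inequality extends to our $h$ by mollification. For $u_0=0$, the number $W:=\sup_{[0,t_0]}\|w\|_{L^2}$ thus obeys $W^2\le6+2W$, whence $W\le4$. At $t=t_0$, the right-hand side of \eqref{eq:cob} is bounded uniformly in $\Lambda$, while the left-hand side is $\Lambda\int_0^1h\psi+O(1)$. Hence $\int_0^1h\psi=0$.
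\end{proof}

\section{Controllability of the deterministic bar}\label{sec:control}

One scalar control, chosen without knowledge of the state, brings a whole ball of the energy space uniformly close to rest.

\begin{prpstn}\label{prop:control}
Let $h\in BV(0,1)$ be nonzero. For any $R,\varepsilon>0$, there are $T,\rho>0$ and $\bar\eta\in\xE$ such that $\|S_T(u_0;\eta)\|_\infty\le\varepsilon$ whenever $u_0\in\xM$, $\|u_0\|\le R$, and $\sup_{[0,T]}|\eta-\bar\eta|<\rho$.
\end{prpstn}

Write $h=\sum_{j\ge1}h_j\sin(\omega_jx)$ with $\omega_j:=(j-\frac12)\pi$, and fix $k$ with $h_k\ne0$. Given $\theta\in(0,1/10)$ and an integer $N\ge2\pi/\sqrt\theta$, put
\[
\omega:=\omega_k+\frac{\pi}{2N},\qquad \ell:=\frac{\sqrt\theta}{2\omega_k+2}.
\]

\begin{lmm}\label{lem:wear}
For each $R>0$, there is $T_1=T_1(R,k,\theta,N)$ with the following property. Let $u,u'$ be symmetric solutions driven by the same path, with $\|\delta u(0)\|\le R$. Suppose that $u'$ is elastic and
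\begin{equation}\label{eq:standing}
|z'(t,x)-(1-2\theta)\cos(\omega_kx)\cos(\omega t)|\le\theta/2\quad\text{on }[0,T_1]\times\T .
\end{equation}
Then $\|\delta u(T_1)\|_\infty\le C_k\sqrt\theta$, where $C_k$ depends only on $k$.
\end{lmm}

\begin{proof}
By mollifying $h$ and the initial states, we may assume that both solutions are regular and that \eqref{eq:standing} holds with $\theta$ in place of $\theta/2$. Then $|z'|\le1-\theta$ and $q'=0$. Consequently,
\begin{equation}\label{eq:gap}
|a-b|\le4,\qquad a-b\ge2\theta\ \text{ where }q>0,\qquad b-a\ge2\theta\ \text{ where }q<0 .
\end{equation}
By \eqref{eq:sym}, $\|\delta u\|_\infty=\max_xa$.

Since $4\omega\equiv2\pi/N$ modulo $2\pi$, for each $t_0$ there are $j_\pm\in\{0,\dots,N-1\}$ such that $\omega(t_0+4j_+)$ and $\omega(t_0+4j_-)$ lie within $\sqrt\theta/2$ of $2\pi\mathbb Z$ and $\pi+2\pi\mathbb Z$, respectively. For $|x|\le\ell$ and $|t-t_0-4j_\pm|\le\ell$, this gives $\pm z'\ge(1-2\theta)(1-\theta/2)^2-\theta\ge1-4\theta$. Thus,
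\begin{equation}\label{eq:box}
\pm\delta z(t,x)\le4\theta\quad\text{if }|x|\le\ell,\ |t-t_0-4j_\pm|\le\ell .
\end{equation}

\textbf{Step 1. From $L^2$ to $L^\infty$.} Let $K>0$, $\Phi(a):=(a-K)_+$, and $H(t):=\int_\T(\Phi(a)+\Phi(b))$. Then $H(0)\le R^2/(2K)$. By \eqref{eq:K} and \eqref{eq:gap},
\begin{equation}\label{eq:level}
H(1)+\int_0^1\!\int_\T\big(q_+\I_{\{K<a<K+2\theta\}}+q_-\I_{\{K<b<K+2\theta\}}\big)\le H(0).
\end{equation}
Call a left-moving line \emph{bad} if $a\ge K+2\theta$ at some point of it with $t\in[0,1]$. Along almost every such line, $\dot a=-q$, and therefore
\[
2\theta\le\Phi(a)|_{t=1}+\int_0^1q_+\I_{\{K<a<K+2\theta\}}\dd t .
\]
Define bad right-moving lines in the same way with $b$; they satisfy the analogous inequality with $q_-$. By \eqref{eq:level}, the positions at time $1$ of all bad lines have total measure at most $R^2/(4K\theta)$. Fix $K=K(R,\theta)$ so that this is less than $1$.

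Given $x$, we can thus choose a left-moving line ending in $(x-1,x)$ and a right-moving line ending in $(x,x+1)$ at time $1$, neither of them bad. They cross at a time in $(0,1)$, and $\max\{a,b\}\le K+5$ on both. Integrate \eqref{eq:K} with the function $(\cdot-K-5)_+$ over the triangle bounded by these lines and $\{t=1\}$. The lateral fluxes vanish, so $a(1,x)\le K+5$. Hence $\|\delta u(1)\|_\infty\le K+5$.

\textbf{Step 2. Smallness in $L^1$.} By \eqref{eq:energy} and \eqref{eq:gap}, $\iint|q|\le R^2/(2\theta)$. So there is $t_1\ge1$, bounded in terms of $R,k,\theta,N$, such that
\[
D:=\int_{t_1}^{t_1+4N}\!\int_\T|q|\le\theta\ell/N .
\]
Let $a_1:=a(t_1,\cdot)$. By \eqref{eq:sym}, the stress of $\e^{t\mathcal L}\delta u(t_1)$ is
\[
Z(t,x):=\tfrac12\big(a_1(t+x)+a_1(t-x)\big).
\]
By \eqref{eq:rs}, $\|\delta z(t_1+t)-Z(t)\|_{L^1}\le D$ for $0\le t\le4N$. Since $Z$ has period $4$ in time, both signs of \eqref{eq:box} together give
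\[
|Z(t,x)|\le4\theta+\sum_{j=0}^{N-1}|\delta z(t_1+t+4j,x)-Z(t+4j,x)|,\qquad 0\le t<4,\ |x|\le\ell .
\]
Hence $\int_0^4\int_{-\ell}^\ell|Z|\le36\theta\ell$. In terms of $m(e):=\int_\T|a_1(\xi)+a_1(\xi+e)|\dd\xi$, this yields $\int_0^{2\ell}m\le C\theta\ell$. The identity
\[
2a_1(\xi)=[a_1(\xi)+a_1(\xi+e)]+[a_1(\xi)+a_1(\xi-e)]-[a_1(\xi+e)+a_1(\xi-e)]
\]
shows that $2\|a_1\|_{L^1}\le2m(e)+m(2e)$. Averaging over $e\in(0,\ell)$ and using non-expansion, we find
\begin{equation}\label{eq:L1}
\|\delta u(t)\|_1\le C\theta,\qquad t\ge t_1,
\end{equation}
with an absolute constant $C$.

\textbf{Step 3. Smallness in $L^\infty$.} Let $t_2\ge t_1$, $t_3:=t_2+4N+2$, and $A:=\|\delta u(t_2)\|_\infty$. Suppose that $\|\delta u(t_3)\|_\infty>A-\theta$. Choose a left-moving line along which \eqref{eq:rs} and \eqref{eq:gap} hold a.e., and on which $a>A-\theta$ at time $t_3$. Wherever $a>A-\theta$ and $t\geq t_2$, one has $b-a<\theta$, so $q\ge0$ and $\dot a\le0$. It follows that $a>A-\theta$ on this line throughout $[t_2,t_3]$.

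The line crosses $x=0$ at times $t_0+4j$, with $t_0\in[t_2+1,t_2+5)$. By \eqref{eq:box}, it contains a segment of duration $2\ell$, within $[t_2,t_3]$, on which $b\ge a-8\theta\ge A-9\theta$. Integrate \eqref{eq:K} with $\Phi=|\cdot|$ over the backward light triangle whose right side is this segment. The outgoing flux through that side is $2\int|b|\dd t$. Together with \eqref{eq:L1}, this gives $4\ell(A-9\theta)\le C\theta$, so that $A\le C_k\sqrt\theta$.

Thus, after time $t_1$, the norm $\|\delta u\|_\infty$ drops by at least $\theta$ in each interval of length $4N+2$, as long as it exceeds $C_k\sqrt\theta$. Step~1 bounds the number of such intervals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:control}]
Choose $\theta$ with $C_k\sqrt\theta+\theta\le\varepsilon$. For $\dot\eta=c_N\cos(\omega t)$, the linear system has the $4N$-periodic solution
\[
u^{\rm p}(t,x):=\sum_{j\ge1}\frac{c_Nh_j}{\omega_j^2-\omega^2}\big(-\omega\sin(\omega_jx)\sin(\omega t),\ \omega_j\cos(\omega_jx)\cos(\omega t)\big).
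\]
Take $c_N:=(1-2\theta)(\omega_k^2-\omega^2)/(\omega_kh_k)=O(1/N)$. The stress of the $k$-th term is then the standing wave in \eqref{eq:standing}. Since $\sum|h_j|/j<\infty$, we can fix $N$ so large that the other terms add up to at most $\theta/4$ in $\|\cdot\|_\infty$.

Let $T_1$ be given by Lemma~\ref{lem:wear} for the radius $R+\|u^{\rm p}(0)\|$. Let $T:=T_1+T_2$, where $T_2$ is a large multiple of $4N$. Let $\phi$ equal $1$ on $[0,T_1]$, decrease linearly to $0$ on $[T_1,T]$, and vanish afterwards. Set $\bar\eta(t):=c_N\int_0^t\phi(\tau)\cos(\omega\tau)\dd\tau$. The elastic solution issued from $u^{\rm p}(0)$ and driven by $\bar\eta$ is
\[
\bar u(t)=\phi(t)u^{\rm p}(t)-\e^{t\mathcal L}\int_0^t\dot\phi(\tau)\e^{-\tau\mathcal L}u^{\rm p}(\tau)\dd\tau .
\]
The function $\e^{-\tau\mathcal L}u^{\rm p}(\tau)$ is bounded in $\|\cdot\|_\infty$ and $4N$-periodic. Its mean is zero, since $\omega$ differs from all $\omega_j$. So the last term is $O(1/T_2)$ on $[0,T]$ and vanishes at $t=T$. Fix $T_2$ so that it is at most $\theta/4$. Then $|\bar z|\le1-3\theta/2$ and $\bar u(T)=0$.

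For $\rho$ small and $\sup_{[0,T]}|\eta-\bar\eta|<\rho$, the elastic solution $u'$ issued from $u^{\rm p}(0)$ and driven by $\eta$ stays within $\theta/4$ of $\bar u$. It therefore solves the constrained problem on $[0,T]$ and satisfies \eqref{eq:standing}. Lemma~\ref{lem:wear} and non-expansion give $\|S_T(u_0;\eta)\|_\infty\le C_k\sqrt\theta+\theta/4$.
\end{proof}

\section{Contraction in the mean}\label{sec:contraction}

The following estimate says that, on average, yielding acts on the difference of two solutions like a localized linear damping.

\begin{prpstn}\label{prop:loss}
Under Assumption~\ref{ass}, there are an interval $J\subset\T$ of positive length and $c>0$ such that
\[
\|\delta u_0\|^2-\E\|\delta u(2)\|^2\ge c\,\mathcal N(\delta u_0),\qquad \mathcal N(y,z):=\inf_{m\in\R}\int_J|y-z-m|^2,
\]
for all $u_0,u_0'\in\xM$ with $\|u_0\|_\infty,\|u_0'\|_\infty\le1/240$.
\end{prpstn}

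\subsection{Non-constant profiles}

\begin{proof}[Proof of Proposition~\ref{prop:loss} under {\rm(H1)}]
Choose $x_0$ in the interval of smoothness with $\partial_xh(x_0)\ne0$. Put
\[
p:=\partial_xh/\partial_xh(x_0),\qquad B:=\partial_xh(x_0)\beta,\qquad I_j:=[x_0-j\ell,x_0+j\ell],
\]
where now $\ell>0$ is so small that $I_4$ lies in that interval and $|p-1|\le10^{-3}$ on $I_4$. All constants below depend only on $h|_{I_4}$. By Proposition~\ref{prop:wp}(b), we may therefore approximate $h$ by $C^2$ profiles that agree with it on $I_4$, mollify the data, and assume that the solutions are regular. By \eqref{eq:energy},
\[
\|\delta u_0\|^2-\|\delta u(2)\|^2\ge2(D_1+D_2),\qquad D_1:=\int_0^{\ell/2}\!\int_{I_3}\delta q\,\delta z,\quad D_2:=\int_{\ell/2}^{\ell}\int_{I_3}\delta q\,\delta z .
\]
These integrals involve $F$ only on $I_4$. So we may take $F=p(x)B(t)$ on all of $\T$, with $p|_{I_4}$ extended to a fixed Lipschitz function such that $|p-1|\le10^{-3}$.

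\textbf{Step 1. Regularization by a loading cycle.} Let $\bar B$ be continuous on $[0,\ell/2]$ and vanish at both ends. Choose it to have constant sign on each of five consecutive intervals that partition $[0,\ell/2]$, with respective integrals $1,1,-2,-1,1$. For $F=\bar B$ and zero data, \eqref{eq:P} has a solution $(0,\bar z(t))$. Here $\bar z=1$ on the second interval, $\bar z=-1$ on the fourth, and $\bar z(\ell/2)=0$.

The event $\Omega_1:=\{\sup_{[0,\ell/2]}|B-\bar B|<10^{-3}\}$ has positive probability. On it, $\int_0^{\ell/2}\|F-\bar B\|_{L^\infty}\le1/100$, and Proposition~\ref{prop:wp}(a) gives, for each of the two solutions,
\begin{equation}\label{eq:tube}
|r-\bar z|\le1/20,\qquad|s+\bar z|\le1/20\qquad\text{on }[0,\ell/2]\times\T .
\end{equation}
We claim that, with a constant $L$ independent of the data,
\begin{equation}\label{eq:lip}
|\partial_xr|,\ |\partial_xs|\le L\quad\text{at time }\ell/2\text{ on }\Omega_1 .
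\end{equation}

Let $[t_1,t_2]$ be the second interval. There $z>-1$, so $q\ge0$. Choose $t_3\in(t_1,t_2)$ with $\int_{t_3}^{t_2}\bar B=1/2$. Every left-moving line meets $\{z=1\}$ during $[t_3,t_2]$. Otherwise, $r$ would increase along it by at least $1/2-1/100$, contrary to \eqref{eq:tube}. Let $P=(t_*,x+t_2-t_*)$ be the last such point on the line ending at $(t_2,x)$. For $0<e<t_3-t_1$, let $Q:=P-(e,e)$. It lies on the right-moving line through $P$ and on the left-moving line ending at $(t_2,x-2e)$. From \eqref{eq:rs}, $q\ge0$ and $r-s\le2$, we obtain
\begin{gather*}
r(t_2,x)=r(P)+\int_{t_*}^{t_2}F(t,x+t_2-t)\dd t,\\
r(P)=s(P)+2\ge s(Q)+2-e\sup|F|\ge r(Q)-e\sup|F|,\\
r(t_2,x-2e)\le r(Q)+\int_{t_*-e}^{t_2}F(t,x-2e+t_2-t)\dd t .
\end{gather*}
By continuity, these relations hold on every line, not only on almost every one. They imply $r(t_2,x)-r(t_2,x-2e)\ge-Ce$, that is, $\partial_xr(t_2,\cdot)\ge-C$.

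The reflection $(w,z)(x)\mapsto(-w,z)(-x)$ gives $\partial_xs(t_2,\cdot)\ge-C$. The same argument for $(-w,-z,-F)$ bounds $\partial_xr$ and $\partial_xs$ from above at the end of the fourth interval. By Proposition~\ref{prop:wp}(a), the lower and the upper bounds persist separately. This proves \eqref{eq:lip}.

\textbf{Step 2. A plastic front at a random time.} Condition on a past in $\Omega_1$, and move the time origin to $\ell/2$ for this step. Let $\Lambda\ge4/\ell$ be a large constant, and put $\varphi(t):=\Lambda\min\{1,4\Lambda t\}$ on $[0,2/\Lambda]$. Orthogonal projection onto $\varphi$ in the Cameron--Martin space gives
\[
B(t)=B(0)+\vartheta\varphi(t)+B^\perp(t),
\]
where $\vartheta$ is a non-degenerate Gaussian variable, independent of the centered Gaussian process $B^\perp$. The event $\sup|B^\perp|\le1/2$ has positive probability. Fix such a path, and let $\vartheta\in[1,2]$.

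Let $(w_{\rm e},z_{\rm e})$ be the elastic solution that agrees with $(w,z)$ at $t=0$. Since $\int_0^{2/\Lambda}|B|\le5$, the $x$-derivatives of both solutions are bounded by a constant $L_1$ independent of $\Lambda$. For $\Lambda$ large, we therefore have
\[
\Big|z_{\rm e}(t,x)-\vartheta\int_0^t\varphi\Big|\le\frac1{10},
\]
and, for $t\ge1/(4\Lambda)$,
\[
\int_0^t\varphi=\Lambda t-\frac18,\qquad \partial_tz_{\rm e}=\partial_xw_{\rm e}+F\in[\Lambda/2,3\Lambda],\qquad\partial_xw+F\ge\Lambda/2 .
\]
Thus $z_{\rm e}(\cdot,x)$ reaches $1$ at a unique time $\tau(x)\in(1/(4\Lambda),2/\Lambda)$, and $|z_{\rm e}|<1$ before. The function $\tau$ has Lipschitz constant at most $2L_1/\Lambda<1$. Hence $\{t\le\tau(x)\}$ contains the backward cones of its points, and $(w,z)=(w_{\rm e},z_{\rm e})$ there by \eqref{eq:K}. For $t>\tau(x)$, the inequality $\partial_xw+F>0$ keeps $z$ equal to $1$, and so $q\ge\Lambda/2$.

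The second solution has a front $\tau'$ with the same properties. If $\tau(x)\le\tau'(x)$, then $\delta q\ge\Lambda/2$ and $\delta z\ge\Lambda(\tau'(x)-t)/2$ between these two times. The other case is symmetric. Moreover,
\[
|\delta z_{\rm e}(\tau(x),x)|=|z'_{\rm e}(\tau'(x),x)-z'_{\rm e}(\tau(x),x)|\le3\Lambda|\tau(x)-\tau'(x)|.
\]
It follows that, for a.e.\ $x$,
\begin{equation}\label{eq:front}
\int_0^{2/\Lambda}\delta q\,\delta z\dd t\ge\frac{\Lambda^2}8|\tau(x)-\tau'(x)|^2\ge\frac1{72}|\delta z_{\rm e}(\tau(x),x)|^2 .
\end{equation}

Let $a_1,b_1$ be the values of $a,b$ at the new time origin. Then $2\delta z_{\rm e}(t,x)=a_1(x+t)-b_1(x-t)$ does not depend on $\vartheta$. On the other hand, $\tau(x)$ is a $(4/\Lambda)$-Lipschitz function of $\vartheta$, because $|\partial_\vartheta z_{\rm e}|\le2$. It exceeds $1/\Lambda$ for $\vartheta=1$, and is below $3/(4\Lambda)$ for $\vartheta=2$. The density of $\vartheta$ is bounded below on $[1,2]$. Integrating \eqref{eq:front} and changing variables from $\vartheta$ to $\tau(x)$, we get
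\begin{equation}\label{eq:avg}
\E(D_2\mid\text{past})\ge c\int_{I_3}\int_{3/(4\Lambda)}^{1/\Lambda}|a_1(x+t)-b_1(x-t)|^2\dd t\dd x .
\end{equation}

\textbf{Step 3. Return to the initial time.} Let $t_0:=7/(8\Lambda)$, and let $I\subset I_3$ be an interval of length $1/(4\Lambda)$. In the variables $(x+t,x-t)$, the domain in \eqref{eq:avg} contains the square $(I+t_0)\times(I-t_0)$. If $m_I$ is the mean of $a_1$ over $I+t_0$, then
\[
\int_{I+t_0}\int_{I-t_0}|a_1(\xi_1)-b_1(\xi_2)|^2\dd\xi_2\dd\xi_1=|I|\Big(\int_{I+t_0}|a_1-m_I|^2+\int_{I-t_0}|b_1-m_I|^2\Big).
\]
Cover $I_3$ by finitely many such intervals, with consecutive ones overlapping in at least half their length. The overlaps control the differences of the $m_I$. Hence, for some $m\in\R$ determined by the past,
\[
\E(D_2\mid\text{past})\ge c\int_{I_2}\big(|a_1-m|^2+|b_1-m|^2\big)\quad\text{on }\Omega_1 .
\]
In the original time variable, integrate \eqref{eq:K} with $\Phi=(\cdot-m)^2$ over $\{|x-x_0|\le\ell+t,\ 0\le t\le\ell/2\}$. The lateral fluxes are incoming, so
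\[
\int_{I_1}|b(0,\cdot)-m|^2\le\int_{I_2}\big(|a_1-m|^2+|b_1-m|^2\big)+4D_1 .
\]
Therefore $\E(D_1+D_2)\ge c\,\mathbb P(\Omega_1)\,\mathcal N(\delta u_0)$ with $J:=I_1$.
\end{proof}

\subsection{Ground acceleration}

Under (H2), $F$ vanishes inside the bar, and the preceding argument is not available. We use instead the collision of a positive pulse in $r$ with a negative pulse in $s$. Consider \eqref{eq:P} with $F=0$ and measurable data supported in $[-1/2,1/2]$. For short times, we may regard it as a problem on $\R$. Put
\[
\xi:=x+t,\qquad\nu:=t-x,\qquad X_1(\xi):=r_0(\xi)-1,\qquad X_2(\nu):=s_0(-\nu)+1 .
\]

\begin{lmm}[Collision]\label{lem:collision}
Assume that
\begin{equation}\label{eq:pulses}
\begin{aligned}
-\tfrac{11}{10}\le X_1\le\tfrac35,&\qquad X_1\le-\tfrac9{10}\ \text{ outside }(0,\tfrac15),\\
-\tfrac35\le X_2\le\tfrac{11}{10},&\qquad X_2\ge\tfrac9{10}\ \text{ outside }(0,\tfrac1{10}).
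\end{aligned}
\end{equation}
Assume also that $|\{X_1>0\}|\ge1/10$, and that $X_2<0$ on an interval $J_0$. Then the solution at time $3/20$ does not change if $X_2|_{J_0}$ is replaced by any function on $J_0$ with the same distribution.
\end{lmm}

\begin{proof}
For $|v|\le v_0:=7/10$, let $A_v:=\{X_1>v\}\subset(0,1/5)$ and $B_v:=\{X_2<v\}\subset(0,1/10)$. Denote by $A[\alpha]$ the leftmost part of a set $A$ having measure $\min\{\alpha,|A|\}$. We first prove, under \eqref{eq:pulses} alone, that at time $3/20$
\begin{equation}\label{eq:scatter}
r-1=X_1(\xi)-\int_{-v_0}^{v_0}\I_{A_v[|B_v|]}(\xi)\dd v,\qquad
s+1=X_2(\nu)+\int_{-v_0}^{v_0}\I_{B_v[|A_v|]}(\nu)\dd v .
\end{equation}

\textbf{Step 1. Reduction.} If data converge in $L^2$, then along a subsequence their level sets converge in measure for a.e.\ $v$. Also, $A[\alpha]$ is continuous in $(A,\alpha)$ for convergence in measure. So both sides of \eqref{eq:scatter} pass to the limit. We may thus assume that $X_1,X_2$ are continuous and piecewise affine, with no flat piece at a level in $[-v_0,v_0]$.

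\textbf{Step 2. An explicit solution.} Set
\begin{gather*}
G(v,\xi,\nu):=|A_v\cap(-\infty,\xi)|-|B_v\cap(-\infty,\nu)|,\\
X_1^+(\xi):=\max_{(-\infty,\xi]}X_1,\qquad X_2^-(\nu):=\min_{(-\infty,\nu]}X_2,\qquad \mathcal D:=\{X_1^+(\xi)>X_2^-(\nu)\}.
\end{gather*}
The open set $\mathcal D$ lies in $\{\xi>0,\nu>0\}$, hence in $\{t>0\}$. Let $L$ be a Lipschitz constant of $X_1$ and $X_2$. At a point of $\mathcal D$, each $v\in[-v_0,v_0]$ satisfies $v<X_1^+$ or $v>X_2^-$. By the intermediate value theorem, the continuous function $v\mapsto G$ therefore decreases at rate at least $1/L$. It has a unique zero $m(\xi,\nu)$, and $X_2^-<m<X_1^+$. The function $m$ is nondecreasing in $\xi$, nonincreasing in $\nu$, and $L$-Lipschitz in each variable. Define
\[
r-1:=\min\{X_1(\xi),m\},\qquad s+1:=\max\{X_2(\nu),m\}\qquad\text{in }\mathcal D,
\]
and $r-1:=X_1(\xi)$, $s+1:=X_2(\nu)$ outside $\mathcal D$. In $\mathcal D$, the two definitions differ by at most $X_1^+-X_2^-$, which vanishes on $\partial\mathcal D$. So $r,s$ are Lipschitz. They take the prescribed initial values, and $-1/10\le z\le1$.

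We check the equations. Almost everywhere outside $\mathcal D$, they hold with $q=0$. Inside $\mathcal D$, there are three cases.
\begin{itemize}
\item Where $X_1(\xi)<m$, the function $m$ is locally independent of $\xi$. Thus $r$ depends only on $\xi$ and $s$ only on $\nu$, and $q=0$. The set where $X_2(\nu)>m$ is treated likewise.
\item Where $X_1(\xi)>m>X_2(\nu)$, one has $G(m,\xi+e,\nu+e)=G(m,\xi,\nu)$ for small $e$. Thus $\partial_tm=0$. Here $w=m$ and $z=1$, so \eqref{eq:P} holds with $q=\partial_xm=\partial_\xi m-\partial_\nu m\ge0$.
\item The rest is a null set. Indeed, for fixed $\nu$, each affine piece of $X_1$ contains at most one solution of $X_1(\xi)=m(\xi,\nu)$. On a decreasing piece, this follows from the monotonicity of $m$. On an increasing piece, suppose $X_1(\xi_2)=m(\xi_2,\nu)=v$ and $\xi_1<\xi_2$. Then $G(v,\xi_1,\nu)=G(v,\xi_2,\nu)=0$, so $m(\xi_1,\nu)=v>X_1(\xi_1)$. The set $\{X_2=m\}$ is treated likewise.
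\end{itemize}
Hence $(r,s)$ is the regular solution. At time $3/20$, one has $\xi+\nu=3/10$. So $\xi\in A_v$ implies $\nu>1/10$, and $\nu\in B_v$ implies $\xi>1/5$. Now
\[
X_1(\xi)-(r-1)=|\{v\in[-v_0,v_0]\mid\xi\in A_v,\ G(v,\xi,\nu)\le0\}|,
\]
and similarly for $s$. This is \eqref{eq:scatter}.

\textbf{Step 3. Invariance.} The formula for $r$ involves $X_2$ only through the numbers $|B_v|$, which are unchanged. For $v\le0$, we have $|A_v|\ge1/10\ge|B_v|$, and so $B_v[|A_v|]=B_v$. Therefore,
\[
s+1=\max\{X_2(\nu),0\}+\int_0^{v_0}\I_{B_v[|A_v|]}(\nu)\dd v .
\]
Since $X_2<0$ on $J_0$, neither $\max\{X_2,0\}$ nor the sets $B_v$ with $v>0$ are affected by the replacement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss} under {\rm(H2)}]
\textbf{Step 1. Two pulses.} Let $h=h_0$ on $(0,1)$. Its extension equals $h_0$ on $(0,2)$ and $-h_0$ on $(-2,0)$. Put $B:=-2h_0\beta$, extended by zero to negative times, and $Y(\tau):=s_0(-\tau)+B(\tau)$. By \eqref{eq:dal} and \eqref{eq:sym}, the elastic solution satisfies
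\[
w-z=Y(t-x),\qquad w+z=Y(t+x-2),\qquad 0<x<1,\quad 0\le t\le3/2 .
\]
Choose a smooth function $\bar B$ that vanishes outside $(0,1/5)\cup(1,11/10)$, with the following properties.
\begin{itemize}
\item On $(0,1/5)$, it takes values in $[0,3/2]$, and equals $3/2$ on an interval of length $1/10$.
\item On $(1,11/10)$, it takes values in $[-3/2,0]$, and equals $-3/2$ on an interval $J_1$ of positive length.
\end{itemize}
On the event $\Omega_0:=\{\sup_{[0,3/2]}|B-\bar B|<1/20\}$, we have $|Y-\bar B|\le1/10$. For $t\le3/2$, the number $\bar B(t+x-2)$ lies in $[0,3/2]$. If it is nonzero, then $t-x<1$ and $\bar B(t-x)\ge0$. Hence $|z|\le17/20$, and the true solution is elastic up to time $3/2$. At that time,
\[
r(\tfrac12+\xi)=Y(\xi),\qquad s(\tfrac12-\nu)=Y(1+\nu),\qquad|\xi|,|\nu|<\tfrac12 .
\]
Centered at $x=1/2$ and extended by zero, these data satisfy the hypotheses of Lemma~\ref{lem:collision} with $J_0:=J_1-1$.

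\textbf{Step 2. Rearrangement.} On $\Omega_0$, modify $s$ at time $3/2$ by replacing $Y|_{J_1}$ with its increasing rearrangement $Y^*$, and extend the new state symmetrically. Within the bar, the change takes place in $(0.4,0.5)$. After a further time $3/20$, it can affect only $(0.25,0.65)$. This interval lies in the cone above $(0,1)$, where $h$ is constant, so that $(w,z)$ solves \eqref{eq:P} with $F=0$. By Lemma~\ref{lem:collision}, the modification has no effect at all on the state at time $33/20$.

Do the same for $u'$. The norm $\|\delta u\|$ is conserved up to time $3/2$, and $\|\delta u\|^2=2\int_0^1(a^2+b^2)$. Non-expansion, applied to the two modified states, gives
\[
\|\delta u(2)\|^2\le\|\delta u_0\|^2-2\,\I_{\Omega_0}\Delta(Y,Y'),\qquad\Delta(Y,Y'):=\int_{J_1}\big(|Y-Y'|^2-|Y^*-Y'^*|^2\big).
\]

\textbf{Step 3. Averaging.} On $J_1$, we have $Y=-3/2+s_0(-\cdot)+Z$ with $Z:=B-\bar B$, and likewise for $Y'$. Additive constants do not affect $\Delta$. By the Cameron--Martin formula and an integration by parts, the density of the law of $Z$ with respect to that of $B$ is bounded below on $\{\sup_{[0,3/2]}|Z|<1/20\}$. Lemma~\ref{lem:rearr} thus gives $\E(\I_{\Omega_0}\Delta)\ge c\,\mathcal N(\delta u_0)$ with $J:=-J_1$.
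\end{proof}

\appendix

\section{Well-posedness}\label{app:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
(a) Use \eqref{eq:K} with $\Phi=(\pm\,\cdot-K(t))_+$, where $\dot K=\|\delta F\|_{L^\infty}$. The term with $\dot K$ absorbs that with $\delta F$. So $\sup_x\max\{a,b\}$ and $\sup_x\max\{-a,-b\}$ each increase by at most $\int\|\delta F\|_{L^\infty}$. This gives the first estimate and uniqueness. Comparing a solution with its translates in $x$ gives the bounds on derivatives.

For existence, replace $\partial g(z)$ by $q_\epsilon(z):=\epsilon^{-1}(|z|-1)_+\operatorname{sign}z$. The system is then semilinear with a Lipschitz nonlinearity, and it is solved along characteristics. Since $q_\epsilon$ is nondecreasing, the estimates above remain valid. They bound the $x$-derivatives uniformly in $\epsilon$. Thus $|\partial_tz+q_\epsilon(z)|\le C$ on bounded time intervals. As $|z_0|\le1$, this forces $|q_\epsilon(z)|\le C$. The solutions are therefore uniformly Lipschitz, and $|z|\le1+C\epsilon$. Along a subsequence, they converge uniformly, and $q_\epsilon(z)$ converges weakly-$*$ to some $q\in\partial g(z)$.

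(b) For regular solutions, \eqref{eq:K} gives $\frac{\rm d}{{\rm d}t}\|(\delta w,\delta z)\|^2\le2\int\delta z\,\delta F\le4|\delta\eta|\Var h$, whence \eqref{eq:eta}. For a fixed $\eta\in C^1$ and two profiles, the energy estimate in the variables $(y,z)$ gives
\[
\|\delta u(t)\|\le\|\delta u_0\|+\|\delta h\|_{L^2}\int_0^t|\dot\eta| .
\]
This defines the extension for $\eta\in C^1$. Estimate \eqref{eq:eta} is uniform over profiles with bounded $BV$ norm, so it gives the extension to $\eta\in\xE$ and the stated continuity. For regular solutions, the remaining properties follow from uniqueness and from \eqref{eq:K}, integrated over $\T$ or over a cone. They pass to the limit when $u_0$ and $h$ are mollified with an even nonnegative kernel.

(c) Elastic solutions are given by
\begin{equation}\label{eq:dal}
(y\pm z)(t,x)=(y_0\pm z_0)(x\pm t)+\int_0^th(x\pm(t-\tau))\dd\eta(\tau).
\end{equation}
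Integration by parts gives the bound in $\|\cdot\|_\infty$. If $|z|\le1$, then mollification in $x$ produces regular solutions of \eqref{eq:P} with $q=0$, and (b) applies.
\end{proof}

\begin{rmrk}
Let $\eta\in C^2$, and let $u_0\in\xM$ belong to $H^1(\T)^2$. For the mollified problems, the energy estimate for time shifts bounds $\partial_tu$, and hence $\partial_xz$, in $L^\infty(0,T;L^2)$. In the limit, $\partial_ty=\partial_xz+h\dot\eta$, $z(t,1)=0$, and
\[
\int_0^1\big(\partial_tz\,(\sigma-z)+y\,\partial_x(\sigma-z)\big)\dd x\ge0
\]
for all $\sigma\in H^1(0,1)$ with $|\sigma|\le1$ and $\sigma(1)=0$. This is the classical variational formulation of \eqref{eq:bar}; see \cite{DL}. Thus $S_t$ is the continuous extension of the usual solution operator.
\end{rmrk}

\section{Rearrangement of Brownian paths}\label{app:rearr}

Increasing rearrangement is non-expansive in $L^2$. Once a Brownian path is added, it contracts strictly in the mean, modulo constants. The moment bounds below are of the kind used for local times of Gaussian processes; see \cite{Ber}.

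\begin{lmm}\label{lem:rearr}
Let $Z$ be a nonzero multiple of a standard Brownian motion, let $J_1\subset(1,11/10)$ be an interval of positive length, and let $\Omega:=\{\sup_{[0,3/2]}|Z|<1/20\}$. There is $c>0$ such that
\[
\E\big(\I_\Omega\,\Delta(f+Z,f'+Z)\big)\ge c\inf_{m\in\R}\int_{J_1}|f'-f-m|^2
\]
for all measurable functions $f,f'$ on $J_1$ bounded in absolute value by $\varepsilon:=1/240$.
\end{lmm}

\begin{proof}
Let $m$ be a median of $f'-f$, and put $d:=f'-f-m$ and $Y:=f+Z$. Then $|d|\le4\varepsilon$, and $\Gamma:=\{d\le0\}$ has measure at least $|J_1|/2$. Since $\Delta(Y,Y')=2\int(Y^*Y'^*-YY')$ is unchanged when a constant is added to either argument, we may take $Y':=Y+d$. The layer-cake formula gives Hoeffding's identity
\[
\Delta=2\iint\Big(\min\big\{|\{Y>v\}|,|\{Y'>v+e\}|\big\}-|\{Y>v,\,Y'>v+e\}|\Big)\dd v\dd e .
\]
The integrand is the smaller of $|\{Y\le v,\,Y'>v+e\}|$ and $|\{Y>v,\,Y'\le v+e\}|$.

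Fix $|v|\le\varepsilon$ and $0<e<4\varepsilon$, and let $\alpha:=\min\{(d-e)_+,e\}$. The two measures are bounded below, respectively, by
\[
P:=|\{\tau\in J_1\mid v-\alpha(\tau)<Y(\tau)\le v\}|,\qquad Q:=|\{\tau\in\Gamma\mid v<Y(\tau)\le v+e\}| .
\]
Both $P$ and $Q$ are at most $H:=|\{\tau\in J_1\mid|Y(\tau)-v|\le e\}|$. Hence $(PQ)^2\le\min\{P,Q\}\,PH^2$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\big(\E\,\I_\Omega PQ\big)^2\le\E\big(\I_\Omega\min\{P,Q\}\big)\,\E(PH^2).
\end{equation}

The Dirichlet heat kernel of $(-1/20,1/20)$ is continuous and positive. So, for $\tau_1,\tau_2\in J_1$ with $|\tau_1-\tau_2|\ge|J_1|/8$, the law of $(Z(\tau_1),Z(\tau_2))$ restricted to $\Omega$ has density at least $c$ on $[-6\varepsilon,6\varepsilon]^2$. For each $\tau_1$, the admissible $\tau_2\in\Gamma$ have measure at least $|J_1|/4$. By Fubini's theorem,
\[
\E\,\I_\Omega PQ\ge c\,e\int_{J_1}\alpha .
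\]
For $\tau_1<\tau_2<\tau_3$ in $J_1$, the joint density of the $Z(\tau_i)$ is at most $C(\tau_2-\tau_1)^{-1/2}(\tau_3-\tau_2)^{-1/2}$. The integral of this bound over any two of the times is bounded uniformly in the third. Therefore,
\[
\E(PH^2)\le Ce^2\int_{J_1}\alpha .
\]
By \eqref{eq:CS}, $\E(\I_\Omega\min\{P,Q\})\ge c\int\alpha$. Integrate over $|v|\le\varepsilon$ and $0<e<4\varepsilon$, and use $\int_0^{4\varepsilon}\min\{(d-e)_+,e\}\dd e=d_+^2/4$. This gives $\E(\I_\Omega\Delta)\ge c\int d_+^2$. Changing the signs of $f$, $f'$ and $Z$ gives the same bound with $d_-$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AL} G.~Anzellotti and S.~Luckhaus. Dynamical evolution of elasto-perfectly plastic bodies. \emph{Appl. Math. Optim.} 15, 1987.
\bibitem{BM} J.-F.~Babadjian and C.~Mifsud. Hyperbolic structure for a simplified model of dynamical perfect plasticity. arXiv:1601.03853.
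\bibitem{BDT} V.~Barbu, G.~Da Prato and L.~Tubaro. Stochastic wave equations with dissipative damping. \emph{Stochastic Process. Appl.} 117, 2007.
\bibitem{BMY} A.~Bensoussan, L.~Mertz and S.~C.~P.~Yam. Long cycle behavior of the plastic deformation of an elasto-perfectly-plastic oscillator with noise. \emph{C. R. Math. Acad. Sci. Paris} 350, 2012.
\bibitem{BT} A.~Bensoussan and J.~Turi. Degenerate Dirichlet problems related to the invariant measure of elasto-plastic oscillators. \emph{Appl. Math. Optim.} 58, 2008.
\bibitem{Ber} S.~M.~Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 1973.
\bibitem{Bil} P.~Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 1961.
\bibitem{Bor} A.~Boritchev. Exponential convergence to the stationary measure for a class of 1D Lagrangian systems with random forcing. arXiv:1601.01937.
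\bibitem{DV} A.~Debussche and J.~Vovelle. Invariant measure of scalar first-order conservation laws with stochastic forcing. arXiv:1310.3779.
\bibitem{DLS} B.~Despr\'es, F.~Lagouti\`ere and N.~Seguin. Weak solutions to Friedrichs systems with convex constraints. \emph{Nonlinearity} 24, 2011.
\bibitem{DL} G.~Duvaut and J.-L.~Lions. \emph{Inequalities in Mechanics and Physics}. Springer, 1976.
\bibitem{EKMS} W.~E, K.~Khanin, A.~Mazel and Ya.~Sinai. Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.} 151, 2000.
\bibitem{Gor} M.~I.~Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 1969.
\bibitem{GIW} L.~Guo, H.~L.~F.~Ip and M.~Wang. A PDE approach for the invariant measure of stochastic oscillators with hysteresis. arXiv:2601.07039.
\bibitem{HMS} M.~Hairer, J.~C.~Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
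\bibitem{IKZ} R.~Iturriaga, K.~Khanin and K.~Zhang. Exponential convergence of solutions for random Hamilton--Jacobi equations. arXiv:1703.10218.
\bibitem{LWXZZ} Z.~Liu, D.~Wei, S.~Xiang, Z.~Zhang and J.-C.~Zhao. Exponential mixing for random nonlinear wave equations: weak dissipation and localized control. arXiv:2407.15058.
\bibitem{Mar} D.~Martirosyan. Exponential mixing for the white-forced damped nonlinear wave equation. arXiv:1404.4697.
\bibitem{MNR} L.~Mertz, V.~Nersesyan and M.~Rissel. Exponential mixing of constrained random dynamical systems via controllability conditions. arXiv:2403.16058.
\bibitem{MNR2} L.~Mertz, V.~Nersesyan and M.~Rissel. Controllability and exponential mixing in singular interacting particle systems. arXiv:2607.08435.
\bibitem{Nat} R.~Natalini. Convergence to equilibrium for the relaxation approximations of conservation laws. \emph{Comm. Pure Appl. Math.} 49, 1996.
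\bibitem{Ng} H.~D.~Nguyen. Polynomial mixing of a stochastic wave equation with dissipative damping. arXiv:2209.12151.
\bibitem{Sh} A.~Shirikyan. Controllability implies mixing. I. Convergence in the total variation metric. \emph{Russian Math. Surveys} 72, 2017.
\end{thebibliography}
\end{document}
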